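# Computational lower bounds on random regular graphs via harmonic polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-degree lower bounds usually rest on independence: under the null hypothesis the entries of the observation are independent, at least given latent variables. A uniformly random regular graph offers no such structure. We show that its configuration model still has almost orthonormal polynomials, and we use them to find the threshold for polynomial tests.

The null is a random $d$-regular graph with $d$ fixed or, more generally, a random graph with fixed degrees between finitely many known classes. The alternative hides a colouring with finitely many colours and prescribed local statistics. Below the Kesten–Stigum threshold, the advantage converges to an explicit finite limit for every diverging degree up to $cn$. At or above the threshold, any diverging degree suffices to separate the hypotheses.

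This proves the low-degree form of the conjectured hardness of detecting randomly rewired Ramanujan lifts and equitable block models, after discarding an event of vanishing probability. It also shows that polynomials of degree $cn$ cannot refute $q$-colourability of a random $d$-regular graph when $q\ge 2+d/(2\sqrt{d-1})$, which is within one colour of the spectral bound.

## 1 Introduction

The low-degree method gives evidence that a statistical problem is hard by proving that polynomials fail to solve it. When the null hypothesis is a product measure, one expands in an orthonormal basis and sums squares.

Giancola (2025) and Carpentier, Giancola, Giraud, and Verzelen (2025) observed that an *almost* orthonormal basis is enough, and built one for nulls with a planted signal. The aim stated by Giancola (2025) is a technique for arbitrary nulls, and that work closes by asking which other invariances can be used. Its construction, however, needs the edges to be **independent given the latent variables**.

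A basic null that comes with no such representation is the random $d$-regular graph. Its edges are tied together by $n$ hard constraints. It is also a null for which lower bounds are wanted. Bandeira et al. (2021) and Kunisky and Yu (2024) derive the hardness of certifying cuts, colourings and independent sets from conjectures on the following problem.

**Problem 1.1** (Detection under degree constraints). *Test a uniformly random graph with prescribed degrees, $\mathrm H_0$, against a graph with the same degrees and a hidden structure, $\mathrm H_1$.*

We **determine the low-degree threshold of this problem for every local planted model** (def. 1.2), up to degree linear in $n$.

**Document structure.** The rest of this section defines the model and discusses related work. Section 2 recalls the low-degree method and section 3 states the results. Section 4 collects facts on configurations, section 5 builds the polynomials, and section 6 bounds the advantage. Appendix A proves a lemma on skeletons, appendix B gives the matching test, and appendix C proves the corollaries.

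**Notation.** The letters $c,C$ are positive constants that depend only on the limiting parameters of the model and may change between lines. Inequalities are meant for $n$ large. We write $\mathrm{rad}(\cdot)$ for the spectral radius and $\mathbf Y$ for the adjacency matrix.

### 1.I Contribution

**The null.** Partition $[n]$ into known classes $V_x$ of sizes $n_x$. Fix integers $d_{xy}\ge0$ such that $n_xd_{xy}=n_yd_{yx}$ and $n_xd_{xx}$ is even. Let $\mathcal G$ be the set of simple graphs in which each vertex of $V_x$ has exactly $d_{xy}$ neighbours in $V_y$. Under $\mathrm H_0$ the graph is uniform on $\mathcal G$. One class gives the random regular graph. Several classes give biregular graphs and block models with exact degrees.

An *arc* is a pair $e=(x,y)$ with $d_{xy}\ge1$, and its reverse is $\bar e=(y,x)$. Give each vertex of $V_x$ exactly $d_{xy}$ half-edges with arc $e$. They form a set $\Omega_e$ of size $N_e=N_{\bar e}$. A *configuration* $M$ is a perfect matching of the half-edges that pairs $\Omega_e$ with $\Omega_{\bar e}$ for every $e$. Let $Q$ be the uniform law on configurations. Conditioned on being simple, the multigraph of $M$ has law $\mathrm H_0$.

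**Definition 1.2** (Local planted model). *Take disjoint finite colour sets $\Sigma_e$, and an involution $a\mapsto\bar a$ that maps $\Sigma_e$ onto $\Sigma_{\bar e}$. A type of class $x$ is a multiset with $d_{xy}$ colours from $\Sigma_{(x,y)}$ for each $y$. A profile prescribes the number $n_t$ of vertices of each type $t$, and hence the number $N_a$ of half-edges of each colour. We require $N_a=N_{\bar a}$, with $N_a$ even if $a=\bar a$. The law $P$ is sampled as follows.*

1. *Within each class, assign the types uniformly at random according to the profile.*
2. *Each vertex places its colours uniformly at random on its half-edges of the corresponding arcs. Call the resulting colouring $\sigma$.*
3. *Draw $M$ uniformly among configurations that pair each colour $a$ with $\bar a$.*

*Under $\mathrm H_1$ we observe the graph of $M\sim P$ conditioned on being simple, without the colours.*

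Let $\pi(t)$ be the limiting frequency of type $t$ in its class. Let $p(a)$ be the limiting frequency of colour $a\in\Sigma_e$ in $\Omega_e$, so that $p(a)=p(\bar a)$.

A non-backtracking walk that arrives along $e=(x,y)$ can continue along $e'=(y,z)$ in
$$b(e,e'):=d_{yz}-\mathbb 1\{z=x\}$$
ways. Set $b=0$ for arcs that are not consecutive. When $b(e,e')\ge1$, consider a vertex of class $y$ with type drawn from $\pi$. Let $\boldsymbol\Pi_{ee'}$ be the joint law of the colours of two of its distinct half-edges, the first in $\Omega_{\bar e}$ and the second in $\Omega_{e'}$.

**Definition 1.3** (Kesten–Stigum number). *The centered transition matrix of the colours is*
$$\boldsymbol T_{ee'}(a,a'):=\frac{\boldsymbol\Pi_{ee'}(\bar a,a')}{p(a)}-p(a'),\qquad a\in\Sigma_e,\ a'\in\Sigma_{e'}.$$
*Let $\boldsymbol B$ be the block matrix with blocks $b(e,e')\,\boldsymbol T_{ee'}\otimes\boldsymbol T_{ee'}$. We set $\mathsf{KS}:=\mathrm{rad}(\boldsymbol B)$.*

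For $d$-regular graphs this is the familiar $\mathsf{KS}=(d-1)\,\mathrm{rad}(\boldsymbol T)^2$.

**This work.** For fixed degrees and colour sets, we prove that polynomials of degree $cn$ cannot strongly separate the hypotheses when $\mathsf{KS}<1$. When $\mathsf{KS}\ge1$, any diverging degree can. The main tool is an exact formula for the Gram form of *harmonic* polynomials: it is a diagonal term plus a sum of squares.

### 1.II Related work

For block models with independent edges, low-degree bounds at the Kesten–Stigum threshold go back to Hopkins and Steurer (2017); see also Bandeira et al. (2021). Structured nulls are treated by Schramm and Wein (2022), Sohn and Wein (2025), Carpentier et al. (2025) and Skeja et al. (2026). These works all use noise that is independent given the signal.

For regular graphs, evidence of hardness has come from the local statistics hierarchy (Banks, Mohanty, and Raghavendra 2021; Bandeira et al. 2021; Kunisky and Yu 2024). The closest work is Yu (2026), who analyses polynomial threshold functions for noisy random lifts. We bound the advantage instead, and make no claim on threshold functions. To our knowledge, no bound on the advantage at polynomial degree was known for these models.

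**Other connections.** Several of our ingredients are borrowed.

- Symmetrization, skeletons and the goal of almost orthonormality come from Giancola (2025).
- Harmonic representations are known on the slice (Filmus and Mossel 2019) and on perfect matchings (Filmus and Lindzey 2022). We prove the facts we use.
- Centering an edge weight so that only leafless subgraphs survive is the idea of the loop series (Chertkov and Chernyak 2006).
- Poisson cycle counts are due to Bollobás (1980), and switchings are classical (McKay and Wormald 1990).
- Our limit is the constant of small subgraph conditioning (Janson 1995). That method needs a bounded second moment of the full likelihood ratio, which we do not assume.

## 2 Low-degree method (for unfamiliar readers)

**Definition 2.1** (Advantage). *With the supremum taken over polynomials in $\mathbf Y$,*
$$\mathrm{Adv}_{(\le D)}(\mathrm H_0,\mathrm H_1):=\sup_{\deg f\le D}\frac{\mathbb E_{\mathrm H_1}[f]}{\sqrt{\mathbb E_{\mathrm H_0}[f^2]}}.$$

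A polynomial *strongly separates* the hypotheses if both of its standard deviations are negligible compared with the gap between its two means. Thresholding it then gives a test with vanishing error. A bounded advantage rules out strong separation, as one sees by centering $f$ under $\mathrm H_0$.

Degree $D$ is commonly used as a proxy for running time $\exp(D)$, up to logarithmic factors in the exponent (Wein 2025). This is a heuristic, and it has counterexamples (Mao 2026). Our lower bounds are statements about polynomials and do not rely on it.

## 3 Main result

**Assumption 3.1.** *The set of classes, the degrees $d_{xy}$, the colours and the set of types are finite and do not depend on $n$. Every colour occurs in some type. As $n\to\infty$, each $n_x/n$ has a positive limit, and $n_t/n_x\to\pi(t)>0$ for each type $t$ of class $x$.*

**Theorem 3.2.** *Consider problem 1.1 for a local planted model that satisfies assumption 3.1.*

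1. *If $\mathsf{KS}<1$, there is $c>0$ such that for every sequence $D\to\infty$ with $D\le cn$,*
$$\mathrm{Adv}_{(\le D)}(\mathrm H_0,\mathrm H_1)^2\longrightarrow\exp\Big\{\sum_{\ell\ge3}\frac{\operatorname{tr}\boldsymbol B^\ell}{2\ell}\Big\}<\infty .$$
2. *If $\mathsf{KS}\ge1$, then for every sequence $D\to\infty$ some polynomial of degree at most $D$ strongly separates $\mathrm H_0$ and $\mathrm H_1$. It can be evaluated from adjacency lists in time $n^{1+o(1)}$.*

**Remark 3.3** (Interpretation). Every function on $\mathcal G$ is a polynomial of degree $O(n)$, so the range in claim #1 has the largest possible order. The limit is the value approached by polynomials in short cycle counts. Up to degree $cn$, nothing else contributes.

**Remark 3.4** (Complex testing). If the classes are hidden by a uniform relabelling, the null is itself a planted block model. Averaging $f$ over relabellings shows that the upper bound in claim #1 still holds.

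**Remark 3.5** (Random profiles). The constant $c$ depends only on the limiting parameters, and the theorem holds along every sequence of profiles. It therefore extends to a random profile whose frequencies lie within a deterministic $o(1)$ of $\pi$. Indeed, the advantage is convex in the alternative law, while its lower bound and claim #2 use only the limiting moments of cycle counts.

### 3.I Discussion

**Hidden communities.** Give each vertex a balanced spin $\pm1$, and colour each half-edge by the ordered pair of spins of its edge. Let the spins of the neighbours of a vertex be independent under $\pi$, each with correlation $\tau$ with its own spin. All the $\boldsymbol T_{ee'}$ are then one matrix with spectral radius $|\tau|$, so $\mathsf{KS}=\tau^2\,\mathrm{rad}(b)$. This equals $(d-1)\tau^2$ on regular graphs and $\sqrt{(d_1-1)(d_2-1)}\,\tau^2$ on biregular graphs.

**Lifts and equitable block models.** Let $\boldsymbol A$ be a symmetric $k\times k$ matrix of non-negative integers with row sums $d\ge3$, where $k\ge2$ and $2k$ divides $n$. Split the vertices into $k$ hidden groups of equal size. Draw a uniform configuration in which each vertex of group $i$ sends $A_{ij}$ half-edges to group $j$. When $\boldsymbol A$ is the adjacency matrix of a simple graph, this is a random lift of that graph.

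To add noise, cut each edge independently with probability $\varepsilon$ and re-pair the free half-edges uniformly. Then condition on simplicity.

**Corollary 3.6.** *Fix $\boldsymbol A$ and $\varepsilon\in(0,1)$. Let $\alpha$ be the largest modulus of an eigenvalue of $\boldsymbol A$ on $\mathbf 1^\perp$, and let $\zeta$ be the largest modulus of a root of $z^2-\alpha z+d-1$. After conditioning the noisy model on an event of probability $1-o(1)$, theorem 3.2 applies against the random $d$-regular graph with*
$$\mathsf{KS}=\frac{(1-\varepsilon)^2\zeta^2}{d-1}.$$
*In the Ramanujan case $\alpha\le2\sqrt{d-1}$ we have $\mathsf{KS}=(1-\varepsilon)^2$. The advantage is then bounded up to degree $cn$ for every $\varepsilon>0$.*

This is the low-degree form, for random noise, of the conjectures of Bandeira et al. (2021) and Kunisky and Yu (2024). The noise is necessary: without it a Ramanujan lift has $\mathsf{KS}=1$, and claim #2 applies.

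**Refutation.** Following Kothari et al. (2023), a polynomial $f$ *refutes* a property if $f\ge1$ on all graphs that have it, while $\mathbb E_{\mathrm H_0}[f^2]=o(1)$.

**Corollary 3.7.** *Fix $d\ge3$ and an integer $q\ge2+d/(2\sqrt{d-1})$. Let $\mathrm H_0$ be the random $d$-regular graph. There is $c>0$ such that every polynomial $f$ of degree at most $cn$ with $f\ge1$ on all $q$-colourable $d$-regular graphs satisfies $\mathbb E_{\mathrm H_0}[f^2]\ge c$.*

For comparison, the bound of Hoffman (1970) and the theorem of Friedman (2008) certify non-colourability in polynomial time when $q<1+d/(2\sqrt{d-1})$. The true chromatic number is about $d/(2\log d)$ for large $d$ (Frieze and Łuczak 1992).

### 3.II A working representation of the advantage

Let $\mathcal S_j$ be the set of partial matchings with $j$ pairs, each pair joining some $\Omega_e$ to $\Omega_{\bar e}$. For $S\in\mathcal S_j$ write $\mathbb 1_S:=\mathbb 1\{S\subseteq M\}$, and let $P(S)$ and $Q(S)$ be its two means. Let $\mathcal V_D$ be the span of the $\mathbb 1_S$ with $|S|\le D$.

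Before conditioning on simplicity, the advantage over $\mathcal V_D$ is the norm of the orthogonal projection of $dP/dQ$ on $\mathcal V_D$ in $L^2(Q)$. We bound this norm first and return to simple graphs in subsection 6.III.

### 3.III First idea: let the constraints choose the coefficients

The monomials $\mathbb 1_S$ are linearly dependent, since each half-edge has exactly one partner. We remove the redundancy by asking that the coefficients sum to zero over the partner of any half-edge. For such coefficients the Gram form dominates its diagonal. Moreover, the polynomial is unchanged when edge weights are centered.

### 3.IV Second idea: exact counts are mixtures of product measures

The planted law fixes the number of vertices of each type. We write its marginals as a complex mixture of marginals with independent types. The mixing measure has total variation $1+o(1)$, so even the limiting constant is preserved.

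## 4 More details on the configuration formalism

Let $e(h)$ be the arc of the half-edge $h$, and define the weight
$$\nu(S):=\prod_{hh'\in S}\frac1{N_{e(h)}}.$$
We view $S$ as a multigraph on the vertices it touches. It is *leafless* if none of them has degree one.

### 4.I Marginals

Take independent variables $W_a=W_{\bar a}$, one for each pair $\{a,\bar a\}$. The law of $W_a$ is $\mathrm{Gamma}(N_a+1)$ if $a\ne\bar a$, and $\chi^2_{N_a+1}$ if $a=\bar a$. For $a\in\Sigma_e$ and $a'\in\Sigma_{\bar e}$, define the symmetric kernel
$$K_W(a,a'):=\mathbb 1\{a'=\bar a\}\,N_e/W_a .$$

**Lemma 4.1.** *If $4|S|\le\min_aN_a$, then*
$$P(S\subseteq M\mid\sigma)=\nu(S)\,\mathbb E_W\prod_{hh'\in S}K_W(\sigma_h,\sigma_{h'})\le(C/n)^{|S|}.$$

*Proof.* Both sides vanish unless all pairs have conjugate colours. Given $\sigma$, the matchings of different colour pairs are independent.

If $a\neq\bar a$, then $m$ given pairs of colours $\{a,\bar a\}$ are present with probability $\prod_{i<m}(N_a-i)^{-1}$. If $a=\bar a$, the probability is $\prod_{i<m}(N_a-2i-1)^{-1}$. In both cases it equals $\mathbb E[W_a^{-m}]$, and each factor is at most $2/N_a$. □

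The law $Q$ is the special case with one colour per arc. Hence $Q(S)\ge\nu(S)$. Also, $Q(S)$ depends only on the *shape* of $S$, meaning its number of pairs for each $\{e,\bar e\}$.

### 4.II Cycles

A cycle with $\ell\ge1$ pairs can be traversed in $2\ell$ ways. Each traversal gives a closed sequence of arcs $(e_1,\dots,e_\ell)$. Let $\gamma$ denote such a sequence up to rotation and reversal, and write $|\gamma|=\ell$. Let $X_\gamma$ count the cycles of $M$ of kind $\gamma$. With indices modulo $\ell$, set
$$\lambda_\gamma:=\frac1{2\ell}\sum_{(e_1,\dots,e_\ell)\in\gamma}\ \prod_i b(e_i,e_{i+1}),\qquad \delta_\gamma:=\operatorname{tr}\big(\boldsymbol T_{e_1e_2}\cdots\boldsymbol T_{e_\ell e_1}\big).$$
We only consider kinds with $\lambda_\gamma>0$. The next proof shows that $\delta_\gamma$ does not depend on the traversal. By the definition of $\boldsymbol B$,
$$\sum_{|\gamma|=\ell}\lambda_\gamma\delta_\gamma^2=\frac{\operatorname{tr}\boldsymbol B^\ell}{2\ell}.\tag{4.2}$$

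**Lemma 4.3.** *We have $0\le1+\delta_\gamma\le C$. Under $Q$, any finite family of the $X_\gamma$ converges, in law and in moments, to independent Poisson variables with means $\lambda_\gamma$. Under $P$ the same holds with means $\lambda_\gamma(1+\delta_\gamma)$. For $|\gamma|\ge3$ these limits also hold under $\mathrm H_0$ and $\mathrm H_1$ respectively.*

*Proof.* On a bounded set of vertices, the types are asymptotically independent with law $\pi$. Let $K(a,a'):=\mathbb 1\{a'=\bar a\}/p(a)$. For $S$ of bounded size, lemma 4.1 gives
$$P(S)/\nu(S)=\mathbb E_\pi\prod_{hh'\in S}K(\sigma_h,\sigma_{h'})+o(1).$$
The expectation factors over connected components. On a cycle, it is the trace of the product of the stochastic matrices $\boldsymbol T_{e_ie_{i+1}}+\mathbf 1p^\top$, so it lies in $[0,C]$. Since $\boldsymbol T_{ee'}\mathbf 1=0$ and $p^\top\boldsymbol T_{ee'}=0$, this trace is $1+\delta_\gamma$.

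The number of traversals with a given arc sequence is at most $\prod_iN_{e_i}b(e_i,e_{i+1})$, and is asymptotic to it. Thus vertex-disjoint cycles contribute the Poisson values to the joint factorial moments. A union of distinct cycles that are not vertex-disjoint has more edges than vertices, so such unions contribute $O(1/n)$. This proves the limits under $P$, and under $Q$ as a special case.

Simplicity is the event that $X_\gamma=0$ for all $|\gamma|\le2$. Its probability has a positive limit, so the last statement follows by uniform integrability. □

**Lemma 4.4.** *Let $X:=\sum_{|\gamma|\le2}X_\gamma$. For each $u>0$ there is $u'>0$ such that $P(X\ge un)$ and $Q(X\ge un)$ are at most $n^{-u'n}$.*

*Proof.* Degrees are bounded. So if $X\ge un$, then $M$ contains $m=\lfloor u''n\rfloor$ vertex-disjoint cycles of length at most two, for a small constant $u''>0$. There are at most $Cn$ possible loops and $Cn^2$ possible double edges. By lemma 4.1, the expected number of such families is at most $C^m/m!$. □

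## 5 Construction and properties of the almost orthonormal polynomials

**Definition 5.1** (Harmonic coefficients). *A function $\phi:\mathcal S_j\to\mathbb R$ is harmonic if*
$$\sum_{h'}\phi(S'\cup\{hh'\})=0$$
*for every $S'\in\mathcal S_{j-1}$ and every half-edge $h$ not covered by $S'$. The sum is over all $h'$ such that $S'\cup\{hh'\}\in\mathcal S_j$. For $j=0$ there is no condition. We write $\Psi_\phi:=\sum_S\phi(S)\mathbb 1_S$.*

**Lemma 5.2** (Vanishing sums). *Let $\phi$ be harmonic on $\mathcal S_j$ and let $S_0\in\mathcal S_{j-i}$. Let $A$ be a set of fewer than $2i$ half-edges not covered by $S_0$, and fix a shape with $i$ pairs. Then*
$$\sum_R\phi(S_0\cup R)=0,$$
*where $R$ ranges over matchings of that shape that cover $A$ and share no half-edge with $S_0$.*

*Proof.* Each $R$ covers exactly $2i-|A|>0$ half-edges outside $A$. Multiply the sum by this number, so that it runs over $R$ together with one marked half-edge $h'\notin A$.

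Group the terms by the partner $h$ of $h'$ and by the other pairs of $R$. These data already cover $A$ and determine the shape. Within a group, $h'$ therefore ranges over all possible partners of $h$. Each group sums to zero by harmonicity. □

**Proposition 5.3** (Almost orthonormality). *Let $8D\le\min_eN_e$. Every $f\in\mathcal V_D$ can be written as $f=\sum_{|S|\le D}\phi(S)\mathbb 1_S$ with $\phi$ harmonic on each $\mathcal S_j$. For such a representation,*
$$\sum_S\nu(S)\phi(S)^2\ \le\ \mathbb E_Q[f^2]\ \le\ \exp\{CD^2/n\}\sum_S\nu(S)\phi(S)^2 .$$

*Proof.* **(#1 spanning)** Consider the indicators of the sets $\{S'\cup\{hh'\}:h'\}$. By definition, they span the Euclidean orthogonal complement of the harmonic functions on $\mathcal S_j$. The polynomial with such an indicator as coefficients is $\sum_{h'}\mathbb 1_{S'\cup\{hh'\}}=\mathbb 1_{S'}$, which lies in $\mathcal V_{j-1}$. The representation follows by induction on $D$.

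**(#2 correlation with a monomial)** Let $\phi$ be harmonic on $\mathcal S_j$, and let $S_1\in\mathcal S_k$ with $k\le j$. Split each $S$ compatible with $S_1$ into $S_0=S\cap S_1$ and $R=S\setminus S_1$. Then
$$\mathbb E_Q[\mathbb 1_{S_1}\Psi_\phi]=\sum_{S_0\subseteq S_1}\sum_R\phi(S_0\cup R)\,Q(S_1\cup R).$$
Here $R$ has $i=j-|S_0|$ pairs and shares no half-edge with $S_1$.

Fix $S_0$ and the shape of $R$, so that $Q(S_1\cup R)$ is a constant. Let $U$ be the set of half-edges of $S_1\setminus S_0$, so $|U|=2(k-|S_0|)\le2i$. Among matchings that share no half-edge with $S_0$, inclusion–exclusion gives
$$\sum_{R\text{ avoids }U}\phi(S_0\cup R)=\sum_{A\subseteq U}(-1)^{|A|}\sum_{R\text{ covers }A}\phi(S_0\cup R).$$
By lemma 5.2, only terms with $|A|=2i$ can survive.

If $k<j$ there is no such term. Thus **harmonic polynomials of different degrees are orthogonal**. If $k=j$, only $A=U$ remains. Its sign is positive, and $R$ is then a perfect matching of $U$.

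**(#3 the Gram form)** Take $k=j$, multiply by $\phi(S_1)$ and sum over $S_1$. Both $S_1\setminus S_0$ and $R$ range over the perfect matchings of $U$, and these all have the same shape. We obtain
$$\mathbb E_Q[\Psi_\phi^2]=\sum_{S_0,\,U}Q(S_0;U)\Big(\sum_{R\text{ matching of }U}\phi(S_0\cup R)\Big)^2.\tag{5.4}$$
The set $U$ consists of $2(j-|S_0|)$ half-edges not covered by $S_0$. The number $Q(S_0;U)>0$ is the value of $Q$ on the shape of $S_0$ plus twice the shape of $R$.

**(#4 the bounds)** The terms of (5.4) with $U=\varnothing$ sum to $\sum_SQ(S)\phi(S)^2$. All other terms are non-negative and $Q(S)\ge\nu(S)$, which proves the lower bound.

For the upper bound, a set $U$ of size $2i$ has at most $(2j)^i$ matchings. For $S=S_0\cup R$ we also have
$$Q(S_0;U)\le(C/n)^i\,Q(S)\le(C/n)^i(1+Cj/n)^j\,\nu(S).$$
Apply Cauchy–Schwarz to each square. The coefficient of $\nu(S)\phi(S)^2$ is then at most $(1+Cj/n)^j\sum_i\binom ji(Cj/n)^i\le\exp\{Cj^2/n\}$. □

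For $D=O(\sqrt n)$ this is almost orthonormality in the sense of Giancola (2025, def. 1.14). We only use the lower bound, which loses nothing at linear degree.

**Lemma 5.5** (Free centering). *Let $\phi$ be harmonic on $\mathcal S_j$. Let $k$ be a symmetric complex function of two half-edges and $r$ a complex function of one. Then $\sum_S\phi(S)\prod_{hh'\in S}k(h,h')$ is unchanged when $k(h,h')$ is replaced by $k(h,h')-r(h)-r(h')$.*

*Proof.* Let $k_s(h,h'):=k(h,h')-s\,r(h)-s\,r(h')$. The derivative in $s$ of the sum built with $k_s$ is
$$-\sum_{S'\in\mathcal S_{j-1}}\ \sum_{h\text{ not in }S'}r(h)\prod_{S'}k_s\ \sum_{h'}\phi(S'\cup\{hh'\})=0.\qquad\square$$

## 6 Bounding the advantage: proof of the main theorem

Throughout this section $\mathsf{KS}<1$. We first prove the bound for configurations.

**Proposition 6.1.** *There is $c_1>0$ with the following property. Let $D_1:=\lfloor c_1n\rfloor$, and let $g$ be the orthogonal projection of $dP/dQ$ on $\mathcal V_{D_1}$. Then*
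$$\limsup_n\ \mathbb E_Q[g^2]\le\exp\Big\{\sum_{\ell\ge1}\frac{\operatorname{tr}\boldsymbol B^\ell}{2\ell}\Big\}.$$

We take $c_1$ small enough that $8D_1\le\min_aN_a$ and $6D_1\le\min_xn_x$. It will be decreased twice more.

### 6.I Decoupling the types

Let $\theta=(\theta_t)$ assign an angle to each type, with the angle of one type per class fixed to zero. Let $d\theta$ be the uniform probability on this torus and $|\theta|$ the distance to the origin. For $t$ of class $x$, set
$$\chi_x(\theta):=\sum_{t\text{ of class }x}\frac{n_t}{n_x}\mathrm e^{\mathrm i\theta_t},\qquad\pi_\theta(t):=\frac{n_t\,\mathrm e^{\mathrm i\theta_t}}{n_x\,\chi_x(\theta)},\qquad\chi_*:=\min_x|\chi_x|.$$
For almost every $\theta$, the weights $\pi_\theta$ on a class are complex, sum to one, and have total variation at most $1/\chi_*$.

Let $\mathbb E_\theta$ integrate over colourings in which the types are independent with weights $\pi_\theta$ and each vertex places its colours uniformly. Fourier inversion of the constraint on the profile shows that the law of $\sigma$ under $P$ is $\int\mathbb E_\theta\,d\mu(\theta)$, where
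$$d\mu(\theta):=Z_n^{-1}\,\mathrm e^{-\mathrm i\sum_tn_t\theta_t}\prod_x\chi_x(\theta)^{n_x}\,d\theta .$$
Here $Z_n>0$ is the normalization that gives $\mu$ mass one.

**Lemma 6.2.** *We have $\prod_x|\chi_x|^{n_x/2}\le\exp\{-cn|\theta|^2\}$ and $Z_n\ge n^{-C}$. The total variation measure $|\mu|$ has mass $1+o(1)$ and concentrates at $\theta=0$.*

*Proof.* We have
$$|\chi_x|^2=1-\sum_{t,t'}\frac{n_tn_{t'}}{n_x^2}\big(1-\cos(\theta_t-\theta_{t'})\big).$$
Keeping only the terms in which $t'$ is the type with zero angle gives the first bound.

Now substitute $\theta=\vartheta/\sqrt n$. The phase $\mathrm e^{-\mathrm i\sum n_t\theta_t}$ cancels the linear term of $\sum_xn_x\log\chi_x$. Hence the integrand and its modulus converge to the same positive Gaussian function of $\vartheta$. The first bound gives domination, and the remaining claims follow. □

Let $p_\theta$ be the marginal of the colour of a half-edge under $\mathbb E_\theta$. It is the same for all half-edges of a given arc. For $a\in\Sigma_e$ define
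$$r(a):=\sum_{a'\in\Sigma_{\bar e}}K_W(a,a')p_\theta(a')-\frac12\sum_{a''\in\Sigma_e,\ a'\in\Sigma_{\bar e}}p_\theta(a'')K_W(a'',a')p_\theta(a').$$
The kernel $K^\circ(a,a'):=K_W(a,a')-r(a)-r(a')$ integrates to zero against $p_\theta$ in each argument. Put
$$w(S):=\mathbb E_\theta\prod_{hh'\in S}K^\circ(\sigma_h,\sigma_{h'}),\qquad\Gamma(\theta,W):=\sum_{|S|\le D_1}\nu(S)|w(S)|^2 .$$
The function $w$ factors over connected components, and it **vanishes unless $S$ is leafless**.

Write $f\in\mathcal V_{D_1}$ as in proposition 5.3. Apply lemma 4.1, and then lemma 5.5 for each fixed $(\theta,W,\sigma)$ with $k(h,h')=K_W(\sigma_h,\sigma_{h'})/N_{e(h)}$. This gives
$$\mathbb E_P[f]=\int\mathbb E_W\sum_{|S|\le D_1}\phi(S)\nu(S)w(S)\,d\mu(\theta).$$
By Cauchy–Schwarz and the lower bound of proposition 5.3,
$$\sqrt{\mathbb E_Q[g^2]}=\sup_{f\in\mathcal V_{D_1}}\frac{\mathbb E_P[f]}{\sqrt{\mathbb E_Q[f^2]}}\le\int\mathbb E_W\sqrt{\Gamma(\theta,W)}\ d|\mu|(\theta).\tag{6.3}$$

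### 6.II The sum over leafless graphs

Let $\widetilde{\boldsymbol T}_{ee'}:=K^\circ\boldsymbol\Pi^\theta_{ee'}$, where $\boldsymbol\Pi^\theta_{ee'}$ is defined like $\boldsymbol\Pi_{ee'}$ with $\pi_\theta$ in place of $\pi$. Let $\widetilde{\boldsymbol B}$ have blocks $b(e,e')\,\widetilde{\boldsymbol T}_{ee'}\otimes\overline{\widetilde{\boldsymbol T}_{ee'}}$, with the bar denoting complex conjugation.

Consider the point $\theta=0$, $W_a/N_e=p(a)$, $n_t/n_x=\pi(t)$. There $r\equiv1/2$, so $\widetilde{\boldsymbol T}_{ee'}=\boldsymbol T_{ee'}$ and $\widetilde{\boldsymbol B}=\boldsymbol B$. Near this point, $\widetilde{\boldsymbol B}$ depends continuously on these parameters.

Choose $\beta\in(\mathsf{KS},1)$ and an integer $\ell_0$ with $\|\boldsymbol B^{\ell_0}\|<\beta^{\ell_0}$. For a small fixed $\eta>0$, define
$$\mathcal N:=\big\{|\theta|\le\eta,\ \ |W_a/N_e-p(a)|\le\eta\text{ for all }e\text{ and }a\in\Sigma_e\big\}.$$
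On $\mathcal N$ we then have $\chi_*\ge1/2$, $|K^\circ|\le C$, and $\|\widetilde{\boldsymbol B}^\ell\|\le C\beta^\ell$ for all $\ell\ge0$.

**Lemma 6.4** (Typical parameters). *If $c_1$ is small enough, then uniformly on $\mathcal N$,*
$$\Gamma(\theta,W)\le\exp\Big\{\sum_{\ell\ge1}\frac{\operatorname{tr}\widetilde{\boldsymbol B}^\ell}{2\ell}+o(1)\Big\}.$$

*Proof.* Both $\nu$ and $w$ factor over components. So $\log\Gamma$ is at most the sum of $\nu(S)|w(S)|^2$ over connected leafless $S$ with $1\le|S|\le D_1$.

**(cycles)** For a cycle with arcs $(e_1,\dots,e_\ell)$ we have $w=\operatorname{tr}(\widetilde{\boldsymbol T}_{e_1e_2}\cdots\widetilde{\boldsymbol T}_{e_\ell e_1})$. By the count of traversals in lemma 4.3, cycles of length $\ell$ contribute at most $\operatorname{tr}\widetilde{\boldsymbol B}^\ell/(2\ell)$.

**(other components)** Any other $S$ has $v\ge1$ *branch* vertices of degree at least three. They are joined by $m\le D_1$ paths whose inner vertices have degree two, and $3v\le2m$.

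There are at most $\binom nv$ choices of branch vertices and $C^v$ choices of the half-edges they use. There are at most $(2m)^m$ ways to group these half-edges as the two ends of each path.

Fix the colours at the branch vertices and integrate the inner vertices. A path with arcs $e_1,\dots,e_\ell$ gives one entry of the matrix $\widetilde{\boldsymbol T}_{e_1e_2}\cdots\widetilde{\boldsymbol T}_{e_{\ell-1}e_\ell}K^\circ$. Integrating the branch vertices costs a factor of at most $2^v$. Therefore
$$|w(S)|^2\le C^m\prod_{\text{paths}}\big\|\widetilde{\boldsymbol T}_{e_1e_2}\cdots\widetilde{\boldsymbol T}_{e_{\ell-1}e_\ell}\big\|_F^2,$$
where an empty matrix product is the identity.

Given its ends and its arcs, a path can be chosen in at most $\prod_{i<\ell}N_{e_i}b(e_i,e_{i+1})$ ways. Its weight in $\nu$ is $\prod_{i\le\ell}N_{e_i}^{-1}$. The sum over one path is thus at most
$$\frac Cn\sum_{\ell\ge1}\ \sum_{e_1,\dots,e_\ell}\ \prod_{i<\ell}b(e_i,e_{i+1})\ \big\|\widetilde{\boldsymbol T}_{e_1e_2}\cdots\widetilde{\boldsymbol T}_{e_{\ell-1}e_\ell}\big\|_F^2\le\frac Cn\sum_{\ell\ge1}\big\|\widetilde{\boldsymbol B}^{\ell-1}\big\|\le\frac Cn .$$
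The middle step holds because, for each $\ell$, the sum over arcs is a sum of boundedly many entries of $\widetilde{\boldsymbol B}^{\ell-1}$.

Finally, $\sum_{v\le y}\binom nv\le(3n/y)^y$ for $0<y\le n$. So these components contribute at most
$$\sum_{m\le D_1}\Big(\frac{Cm}n\Big)^m\sum_{v\le2m/3}\binom nv\le\sum_{m=1}^{D_1}\Big(\frac{Cm}n\Big)^{m/3}.$$
If $Cc_1\le1/2$, this tends to zero by dominated convergence. □

**Lemma 6.5** (Atypical parameters). *If $c_1$ is small enough, the complement of $\mathcal N$ contributes $o(1)$ to the right side of (6.3).*

*Proof.* Let $\kappa:=\max\{1,\max_aN_e/W_a\}$. For all parameters we have $|K^\circ|\le4\kappa\chi_*^{-2}$. A leafless $S$ with $j$ pairs has at most $j$ vertices, so $|w(S)|\le(4\kappa\chi_*^{-3})^j$.

The number of such $S$ is at most $(3n/j)^jC^j(2j)^j\le(Cn)^j$, while $\nu(S)\le(C/n)^j$. Hence
$$\sqrt\Gamma\le(C\kappa\chi_*^{-3})^{D_1}.$$
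Since $3D_1\le n_x/2$ for all $x$, lemma 6.2 gives
$$\chi_*^{-3D_1}\,d|\mu|\le n^C\exp\{-cn|\theta|^2\}\,d\theta .$$
The inverse moments in the proof of lemma 4.1 give $\mathbb E[\kappa^{2D_1}]\le C^{D_1}$. By Chernoff's bound, the condition on $W$ in $\mathcal N$ fails with probability exponentially small in $n$.

Splitting according to which condition fails, and using Cauchy–Schwarz in $W$, the contribution is at most $C^{D_1}n^C\exp\{-c_\eta n\}$. The constants $C$ and $c_\eta>0$ do not depend on $c_1$, so this vanishes for small $c_1$. □

*Proof of proposition 6.1.* The series in lemma 6.4 converges uniformly on $\mathcal N$. It is therefore a bounded continuous function of the parameters there. The measure $|\mu|$ has mass $1+o(1)$ and concentrates at zero, and $W_a/N_e\to p(a)$ in probability. Insert lemmas 6.4 and 6.5 into (6.3). □

### 6.III Finalization: back to simple graphs

Conditioning on simplicity needs care, because a polynomial can have nearly all of its norm on configurations that are not simple. A crude control of this effect is enough. Call $f$ *invariant* if it is unchanged by permutations of the vertices within classes.

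**Lemma 6.6** (Skeleton extension). *Let $1\le D\le cn$ with $c$ small. Let $f$ be an invariant polynomial of degree at most $D$ with $\mathbb E_{\mathrm H_0}[f^2]=1$. There is $f^*\in\mathcal V_D$ that equals $f$ on simple configurations and satisfies $|f^*|\le n^{CD}$ on all configurations.*

*Proof.* See appendix A. □

*Proof of theorem 3.2#1.* **(#1 transfer)** Both hypotheses are invariant. Averaging $f$ over the permutations preserves the numerator of the advantage and does not increase the denominator. We may thus take $f$ and $f^*$ as in lemma 6.6.

Let $s:=\mathbb 1\{X=0\}$ be the indicator of simplicity. Set $m:=\lfloor D_1/4\rfloor$ and
$$s_m:=\sum_{i<m}(-1)^i\binom Xi\in\mathcal V_{2m}.$$
We have $s_m=s$ when $X<m$, and always $X\le Cn$. Hence $|s-s_m|\le C^n\,\mathbb 1\{X\ge m\}$.

If $D\le D_1/2$ then $f^*s_m\in\mathcal V_{D_1}$, so $\mathbb E_P[f^*s_m]=\mathbb E_Q[gf^*s_m]$. By lemma 4.4 and proposition 6.1,
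$$\big|\mathbb E_P[f^*s]-\mathbb E_Q[gf^*s]\big|\le n^{CD}C^n\Big(P(X\ge m)+\sqrt{\mathbb E_Q[g^2]\,Q(X\ge m)}\Big)\le n^{CD-c_2n}$$
for some $c_2>0$. This vanishes uniformly in $f$ when $D\le cn$ with $c$ small.

Now $\mathbb E_{\mathrm H_1}[f]=\mathbb E_P[f^*s]/\mathbb E_P[s]$ and $\mathbb E_Q[(f^*)^2s]=\mathbb E_Q[s]$. Cauchy–Schwarz gives
$$\mathrm{Adv}_{(\le D)}^2\le\frac{\mathbb E_Q[g^2s]\ \mathbb E_Q[s]}{\mathbb E_P[s]^2}+o(1).\tag{6.7}$$

**(#2 identifying $g$)** Let $\xi=(\xi_\gamma)$ be independent Poisson variables with means $\lambda_\gamma$, and define
$$\Lambda:=\prod_\gamma(1+\delta_\gamma)^{\xi_\gamma}\exp\{-\lambda_\gamma\delta_\gamma\}.$$
The partial products form a martingale that is bounded in $L^2$ by (4.2). Its limit satisfies $\mathbb E[\Lambda^2]=\exp\{\sum_\gamma\lambda_\gamma\delta_\gamma^2\}$, which is the bound of proposition 6.1.

Let $F$ be a fixed polynomial in finitely many cycle counts. Then $F\in\mathcal V_{D_1}$ for large $n$, so lemma 4.3 gives $\mathbb E_Q[gF]=\mathbb E_P[F]\to\mathbb E[\Lambda F(\xi)]$. Expanding the square,
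$$\limsup_n\ \mathbb E_Q[(g-F)^2]\le\mathbb E[(\Lambda-F(\xi))^2].$$
Polynomials are dense in $L^2$ of the law of $\xi$, so the right side can be made arbitrarily small.

Let $s_\infty$ be the indicator that $\xi_\gamma=0$ for all $|\gamma|\le2$. Lemma 4.3 also gives $\mathbb E_Q[F^2s]\to\mathbb E[F(\xi)^2s_\infty]$. By the triangle inequality,
$$\limsup_n\ \mathbb E_Q[g^2s]\le\mathbb E[\Lambda^2s_\infty]=\exp\Big\{-\sum_{|\gamma|\le2}\lambda_\gamma(1+2\delta_\gamma)+\sum_{|\gamma|\ge3}\lambda_\gamma\delta_\gamma^2\Big\}.$$
Moreover,
$$\mathbb E_Q[s]\to\exp\Big\{-\sum_{|\gamma|\le2}\lambda_\gamma\Big\},\qquad\mathbb E_P[s]\to\exp\Big\{-\sum_{|\gamma|\le2}\lambda_\gamma(1+\delta_\gamma)\Big\}.$$
In (6.7) the terms with $|\gamma|\le2$ cancel. With (4.2), this proves the upper bound.

**(#3 lower bound)** Let $\Lambda_3$ be the part of the product $\Lambda$ with $|\gamma|\ge3$. A fixed polynomial $F$ in these cycle counts has bounded degree in $\mathbf Y$. Since $D\to\infty$, lemma 4.3 gives
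$$\liminf_n\ \mathrm{Adv}_{(\le D)}\ge\frac{\mathbb E[\Lambda_3F(\xi)]}{\sqrt{\mathbb E[F(\xi)^2]}}.$$
Letting $F\to\Lambda_3$ in $L^2$, the square of the right side tends to $\exp\{\sum_{|\gamma|\ge3}\lambda_\gamma\delta_\gamma^2\}$. □

Claim #2 is proved in appendix B.

### 6.IV Final remarks and extensions

The role usually played by independence is taken here by the symmetry of the null under permutations of half-edges. Proposition 5.3 and lemma 6.6 concern the null only, so they are available for other alternatives.

Three questions remain open.

- The degrees are fixed. When they grow, simplicity becomes a rare event and subsection 6.III no longer applies.
- General degree sequences are not covered. Our centering uses that all half-edges of an arc have the same marginal $p_\theta$.
- We do not treat estimation, or testing between two unrelated hidden colourings. Both call for a lower bound on the Gram form under $P$.

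## A Proof of the skeleton extension lemma

Graphs are identified with their edge sets. A graph is *feasible* if each vertex of $V_x$ has at most $d_{xy}$ neighbours in $V_y$, for all $x,y$.

*Proof of lemma 6.6.* **(#1 removing leaves)** A skeleton is a simple graph $H$ whose vertices carry classes. Its polynomial is
$$\sum_\iota\prod_{uv\in H}Y_{\iota(u)\iota(v)},$$
where $\iota$ ranges over class-preserving injections into $[n]$. The invariant polynomial $f$ is a combination of skeleton polynomials with at most $D$ edges.

Suppose $H$ has a leaf $v$ of class $y$, attached to $u$ of class $x$. On $\mathcal G$, the sum of $Y_{\iota(u)\iota(v)}$ over $\iota(v)$ equals
$$d_{xy}-\sum_wY_{\iota(u)\iota(w)},$$
where $w$ ranges over the vertices of $H$ of class $y$ other than $u$ and $v$. Since $Y_{ij}^2=Y_{ij}$, this expresses the skeleton through skeletons with fewer vertices and no more edges. Isolated vertices only give constant factors. By induction,
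$$f(G)=\sum_Ha(H)\,\mathbb 1\{H\subseteq G\},\qquad G\in\mathcal G.\tag{A.1}$$
The sum is over feasible leafless graphs $H$ on $[n]$ with at most $D$ edges, including the empty graph. It remains to bound the coefficients.

**(#2 inserting $H$)** Fix such an $H$, with edges $u_iv_i$ for $i\in[j]$. We claim that every $G\in\mathcal G$ can be turned into some $G'\in\mathcal G$ containing $H$ by changing at most $6j$ edges.

Suppose $uv\in H$ is missing, with $u\in V_x$ and $v\in V_y$. By feasibility, the current graph has edges $uu^+$ and $vv^+$ outside $H$, with $u^+\in V_y$ and $v^+\in V_x$. Choose a further edge $zz'$ outside $H$, with $z\in V_x$ and $z'\in V_y$, at distance at least two from $\{u,v,u^+,v^+\}$. It exists because $j\le cn$.

Replace $uu^+,vv^+,zz'$ by $uv,\ u^+z,\ v^+z'$. The result is in $\mathcal G$ and no edge of $H$ was removed. Repeating this proves the claim.

**(#3 a finite difference)** Choose pairwise vertex-disjoint edges $u_i'v_i'$ of $G'$, at distance at least two from the vertices of $H$. Take $u_i'$ in the class of $u_i$ and $v_i'$ in the class of $v_i$. This is possible when $c$ is small. The $i$-th *gadget* is the set of four edges
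$$u_iv_i,\quad u_i'v_i',\quad u_iv_i',\quad u_i'v_i .$$
For $I\subseteq[j]$, obtain $G^I\in\mathcal G$ from $G'$ by replacing the first two edges by the last two in each gadget of $I$. Define
$$\nabla f:=\sum_{I\subseteq[j]}(-1)^{|I|}f(G^I).$$
The graphs $G^I$ are distinct, and each differs from $G$ in at most $10j$ edges. Any graph has at most $n^{20j}$ graphs within this distance. So the average of $|\nabla f|$ over $G\in\mathcal G$ is at most $n^{20j}\,\mathbb E_{\mathrm H_0}|f|\le n^{20j}$. Fix a $G$ with $|\nabla f|\le n^{20j}$.

**(#4 triangularity)** For a monomial of (A.1), the quantity $\nabla\mathbb 1\{H'\subseteq\cdot\}$ factors over the gadgets and lies in $\{0,\pm1\}$. It vanishes unless $H'$ meets every gadget, and it equals $1$ for $H'=H$.

Let $H'$ be leafless, meet every gadget, and have $j+m$ edges. Pick one edge of $H'$ in each gadget, and call the other $m$ edges *extra*. If the edge picked in gadget $i$ is not $u_iv_i$, it contains $u_i'$ or $v_i'$. That vertex lies in no other picked edge, so it must lie in an extra edge.

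Given the extra edges, the picked edges are thus determined except in at most $2m$ known gadgets. There are therefore at most $(16n^2)^m\le n^{3m}$ such $H'$. For $m=0$ the only one is $H$.

Let $a_j$ be the largest $|a(H)|$ over $H$ with $j$ edges. Applying $\nabla$ to (A.1) gives
$$a_j\le n^{20D}+\sum_{m\ge1}n^{3m}a_{j+m}.$$
By downward induction from $j=D$, we get $a_j\le n^{20D+4(D-j)}$.

**(#5 extension)** Define $f^*$ by (A.1), replacing $\mathbb 1\{H\subseteq G\}$ with the product of the multiplicities in $M$ of the edges of $H$. Then $f^*\in\mathcal V_D$, and $f^*=f$ on simple configurations. The sum has at most $n^{2D}$ terms and multiplicities are bounded, so $|f^*|\le n^{CD}$. □

## B Matching bound

*Proof of theorem 3.2#2.* By (4.2), the series $\sum_\ell z^\ell\operatorname{tr}\boldsymbol B^\ell/\ell$ has non-negative coefficients. Near zero, its exponential equals $1/\det(\boldsymbol I-z\boldsymbol B)$.

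If the series converged at $z=1$, this identity would extend to the closed unit disc. The determinant would have no zero there, and so $\mathsf{KS}<1$. Hence $\mathsf{KS}\ge1$ implies
$$v_L:=\sum_{3\le|\gamma|\le L}\lambda_\gamma\delta_\gamma^2\longrightarrow\infty\qquad\text{as }L\to\infty .$$
Consider $f_L:=\sum_{3\le|\gamma|\le L}\delta_\gamma X_\gamma$, a polynomial of degree at most $L$. For fixed $L$, lemma 4.3 shows that the gap between its means tends to $v_L$. Its variance tends to $v_L$ under $\mathrm H_0$, and to $\sum\lambda_\gamma\delta_\gamma^2(1+\delta_\gamma)\le Cv_L$ under $\mathrm H_1$.

Let $L\to\infty$ slowly enough with $n$, keeping $L\le\min\{D,\log\log n\}$. Then $f_L$ strongly separates the hypotheses. Listing all walks of length at most $L$ evaluates it in $nC^L=n^{1+o(1)}$ operations. □

## C Proofs of the corollaries

Both corollaries have a single class. They rest on the following version of the Ihara–Bass computation (Bass 1992).

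**Lemma C.1.** *Let $\boldsymbol R$ be a symmetric stochastic $k\times k$ matrix with $k\ge2$, and let $\omega\in(0,1)$. Take as colours the pairs $(i,j)$ with $R_{ij}>0$, with $p(i,j)=R_{ij}/k$. Suppose $\boldsymbol T+\mathbf 1p^\top$ moves $(i,j)$ to $(j,l)$ with probability*
$$(1+\omega)R_{jl}-\omega\,\mathbb 1\{l=i\}.$$
*Let $\alpha_0$ be the largest modulus of an eigenvalue of $\boldsymbol R$ on $\mathbf 1^\perp$. Then $\mathrm{rad}(\boldsymbol T)$ is the largest modulus of a root of $z^2-(1+\omega)\alpha_0z+\omega$. It equals $\sqrt\omega$ when $(1+\omega)\alpha_0\le2\sqrt\omega$.*

*Proof.* Let $\boldsymbol T\varphi=z\varphi$ with $\varphi\neq0$ and $|z|>\omega$. Then $\varphi$ has mean zero under $p$. Put $\psi(j):=(1+\omega)\sum_lR_{jl}\varphi(j,l)$, so that $\psi\perp\mathbf 1$. The eigenvalue equation reads $z\varphi(i,j)+\omega\varphi(j,i)=\psi(j)$, that is,
$$\varphi(i,j)=\frac{z\psi(j)-\omega\psi(i)}{z^2-\omega^2}.$$
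In particular $\psi\neq0$. Substituting in the definition of $\psi$ gives $(z^2+\omega)\psi=(1+\omega)z\boldsymbol R\psi$. Conversely, any non-zero solution $\psi\perp\mathbf 1$ of this equation with $|z|>\omega$ gives an eigenfunction by the same formula.

For each eigenvalue of $\boldsymbol R$, the two roots $z$ have product $\omega$. The larger one has modulus at least $\sqrt\omega>\omega$, and this modulus is non-decreasing in the modulus of the eigenvalue. The claim follows. □

*Proof of corollary 3.6.* Colour a half-edge from group $i$ to group $j$ by $(i,j)$. Without noise this is a local planted model, with transition probabilities $(A_{jl}-\mathbb 1\{l=i\})/(d-1)$. Lemma C.1 applies with $\boldsymbol R=\boldsymbol A/d$ and $\omega=1/(d-1)$. It gives $\mathrm{rad}(\boldsymbol T)=\zeta/(d-1)$.

Give the cut half-edges a new colour $\star=\bar\star$. The law of the new colouring is invariant under permutations of the vertices and of the half-edges at each vertex. Given this colouring, the new configuration is uniform among compatible ones. So, conditionally on its profile, the noisy model is a local planted model.

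Let $\pi_\varepsilon$ be the law of a type in which each colour is independently replaced by $\star$ with probability $\varepsilon$. The cuts are independent, each affects at most two vertices, and the expected number of loops is bounded. By Chebyshev's inequality, all type counts are within $n^{2/3}$ of $n\pi_\varepsilon(t)$ with probability $1-o(1)$. We condition on this event and use remark 3.5.

Under $\pi_\varepsilon$, the centered transition matrix equals $(1-\varepsilon)\boldsymbol T$ on the old colours and vanishes in the row and column of $\star$. This gives the value of $\mathsf{KS}$. If $\alpha\le2\sqrt{d-1}$ then $\zeta=\sqrt{d-1}$. □

*Proof of corollary 3.7.* Let $h:=d/(2\sqrt{d-1})>1$ and $r:=\lceil h\rceil+1\ge3$. Then $q\ge r+1$. It suffices to build a local planted model that is always $(r+1)$-colourable and has $\mathsf{KS}<1$. Indeed, $\mathbb E_{\mathrm H_1}[f]\ge1$ then forces $\mathbb E_{\mathrm H_0}[f^2]\ge\mathrm{Adv}^{-2}_{(\le cn)}$.

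**(the model)** Give each vertex a uniform label in $[r+1]$. It splits its $d$ half-edges among the $r$ other labels as evenly as possible, placing the remainders uniformly at random. With a small rational probability, it instead chooses the $d$ target labels independently and uniformly among the $r$ others. A half-edge is coloured by its own label and its target.

The law $\pi$ is rational, so exact profiles exist when $n$ is a multiple of some even integer. For other $n$ with $nd$ even, add the profile of a $3$-colourable $d$-regular multigraph of bounded size. This is allowed because every proper type has positive probability.

**(its transition matrix)** Let $\mathsf V$ be the variance of the number of half-edges that a vertex sends to a given other label. Put $v:=r^2\mathsf V/(d(r-1))>0$. The probability that $(i,j)$ is followed by $(j,i)$ is
$$\frac{\mathsf V+(d/r)^2-d/r}{(d-1)d/r}=\frac{1+\omega}r-\omega,\qquad\text{where }\omega:=\frac{1-v}{d-1}.$$
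The other continuations are equally likely. So the transitions have the form of lemma C.1, with $R_{ij}=\mathbb 1\{i\ne j\}/r$ and $\alpha_0=1/r$.

**(the threshold)** We have $d\ge r^2/3$. This is clear for $r=3$. For $r\ge4$ it follows from $d+3/2\ge4h^2>4(r-2)^2\ge r^2$.

The even split has variance at most $1/4$. Its value of $v$ is therefore at most
$$\frac{r^2}{4d(r-1)}\le\frac3{4(r-1)}<\frac{2r-1}{r^2}.$$
When the probability of the independent choice is small enough, we thus have $0<v<(2r-1)/r^2$. It follows that $\omega\in(0,1)$ and $r\sqrt{1-v}>r-1\ge h$. Hence
$$(1+\omega)\alpha_0\le\frac d{(d-1)r}\le2\sqrt\omega .$$
Lemma C.1 gives $\mathsf{KS}=(d-1)\omega=1-v<1$. □
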